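# Estimating the rate of defects when some are harder to detect than others: the price of not recording joint detections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gadrich and Katriel showed that a Poisson defect rate $\lambda$ can be estimated from the counts of two imperfect inspectors, without knowing which defects were detected jointly, provided that all defects are equally detectable. We determine how far this proviso can be relaxed. Each defect has its own detection probability, drawn from an unknown distribution on a known interval bounded away from $0$. Fix a worst-case relative precision, outside a discrete set of threshold values, and suppose that Capture-Recapture needs $k\ge2$ inspections to attain it when $\lambda$ is large. We prove that with counts alone, and with all sampled items inspected equally often, the necessary and sufficient number of inspections is of order $\lambda^{\lceil 2\sqrt k\rceil-3}$ as $\lambda\to\infty$. A fixed panel of at least $k$ inspectors needs order $\lambda^{k-2}$. Sequential inspection cannot lower the optimal exponent, although for $k=3$ it saves a logarithmic factor.

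## 1 Introduction

Suppose that the mean number $\lambda$ of defects per item is to be estimated from inspections which miss an unknown fraction of the defects. The Capture-Recapture method does this by matching the defects found in repeated inspections of an item. Gadrich and Katriel [7] showed that matching can be dispensed with: the means and the covariance of two inspectors' counts determine $\lambda$. With $M$ items, the asymptotic relative variance of their estimator is of order $1/M$, uniformly in $\lambda\ge1$. A prescribed relative precision therefore costs a bounded number of inspections, with or without matching.

Their paper ends by pointing out that the model excludes *heterogeneous* defects, some easier to detect than others, and that Capture-Recapture with two inspectors has the same limitation. For Capture-Recapture the remedy is to add a few inspectors. Here we ask what the remedy is when only counts are recorded.

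In ecology, the homogeneous count model is known as the N-mixture model (Royle [13], Dennis et al. [6]). Barker et al. [1] argued that the information lost by not marking individuals is critical, and gave alternative models which are practically indistinguishable from it. Veech et al. [14] studied individual heterogeneity by simulation. Even with marking, unrestricted heterogeneity makes population size unidentifiable (Link [11]), so we assume that detection probabilities are bounded away from $0$. We know of no earlier determination of how much count data this setting requires.

We answer this question for every fixed precision other than certain threshold values, as $\lambda\to\infty$. If Capture-Recapture needs $k\ge 2$ inspections, then the best plan which records $T$ counts on each of $M$ items needs

$$MT\asymp\lambda^{\lceil 2\sqrt k\rceil-3}.$$

The bounded cost found in [7] thus survives for $k=2$ and for no larger $k$, and no budget polynomial in $\lambda$ drives the worst-case relative error to zero.

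The square root has a simple explanation. One needs to learn $k$ moments of the detection probabilities. The direct extension of [7] reads the $k$-th moment from a cumulant of order $k$, at cost $\lambda^{k-2}$. If $k=js$, one can instead compute a cumulant of order $j$ *within* each item, and then a cumulant of order $s$ of the results *across* items. The orders multiply, while the cost is only $\lambda^{j-1}\cdot\lambda^{s-2}$. Most of our work goes into proving that nothing does better.

Several ingredients are borrowed. The use of Chebyshev polynomials for estimating an unseen total, and of moment matching for the converse, follows Wu and Yang [15]. Sums of Bernoulli variables whose probabilities have equal power sums are known to be close in distribution (Roos [12], Daskalakis and Papadimitriou [4]). Those results concern a single fixed collection of probabilities. Here the collection varies from item to item, and its fluctuations carry the information responsible for the square root.

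Section 2 describes the model. In Section 3 we construct the estimators, and in Section 4 we prove matching lower bounds. Section 5 derives the cost of each type of plan and compares it with Capture-Recapture.

## 2 The Model

Fix $0<a<b\le1$. The detection probabilities of the defects in an item form a Poisson process on $[a,b]$ with unknown intensity measure $\nu$, independently for different items. The number of defects is thus Poisson with mean $\lambda=\nu([a,b])$. An inspection detects a defect of detection probability $x$ with probability $x$, independently of other defects and other inspections. Only the number of detected defects is recorded.

We write $R_1,R_2,\dots$ for the successive counts on an item, and

$$\mu_l=\int x^l\,d\nu(x),\qquad l\ge1 .$$

Each $R_t$ is Poisson with mean $\mu_1$, so the order of magnitude of $\mu_1$ may be treated as known. For $L\ge2$, let $\mathcal N_L$ be the set of all $\nu$ with $L\le\mu_1\le2L$. On this set $L\le\lambda\le2L/a$. The *risk* of an estimator $\hat\lambda$ is

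$$\sup_{\nu\in\mathcal N_L}E\,|\hat\lambda/\lambda-1| .$$

Let $\mathcal R(M,T)$ be the infimum of the risk over all estimators, when $M$ items are inspected $T$ times each. We also consider *sequential plans*, which make $n$ inspections in all and choose the item to be inspected next, possibly at random, in light of the earlier counts. Our question is:

> Given $\varepsilon>0$, which plans admit an estimator with risk at most $\varepsilon$?

The answer involves two quantities. The first is

$$e_k=\frac{2\rho^k}{1+\rho^{2k}},\qquad \rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.$$

Let $Q$ be the Chebyshev polynomial of degree $k$, transferred to $[a,b]$ and normalized by $Q(0)=1$. Then $|Q|\le e_k$ on $[a,b]$, and there are points $a=x_0<\dots<x_k=b$ with $Q(x_i)=(-1)^ie_k$.

The second will turn out to measure the information on $\mu_k$ in one item inspected $T$ times:

$$I_k(T)=L^2\max_{j_1+\dots+j_s=k}\ \prod_{i=1}^s\beta_{j_i}^2,\qquad \beta_j^2=\min\Big(\frac1L,\frac T{L^j}\Big).\tag{1}$$

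The maximum is over all partitions of $k$ into positive integers. Since $1\ge\beta_1\ge\beta_2\ge\cdots$, the quantity $I_k(T)$ is nonincreasing in $k$. A partition with $s$ parts and largest part $j$ contributes at most $TL^{3-j-s}$, and $j+s\ge2\sqrt{js}\ge2\sqrt k$. Hence

$$I_k(T)\le TL^{-d_k},\qquad d_k=\lceil2\sqrt k\rceil-3.\tag{2}$$

Throughout, $\|X\|_q=(E|X|^q)^{1/q}$. The letter $C$ denotes constants which may depend on $a,b,k$ and other fixed parameters, but never on $L$, $M$, $T$, $n$ or $\nu$. We use two standard moment bounds, valid for $q\ge2$:

- For bounded $f$, the sum of $f(x)$ over a Poisson process of total intensity $O(L)$ has all cumulants $O(L)$. Its centered $q$-norm is therefore $O(\sqrt L)$.
- A sum of $n$ independent copies of a centered variable $\xi$ has $q$-norm at most $C\sqrt n\,\|\xi\|_q$ (the Marcinkiewicz–Zygmund inequality).

## 3 Cumulant-type estimators

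### 3.1 Constructing the estimators

Write $1-Q(x)=\sum_{l=1}^k\alpha_lx^l$. Integration against $\nu$ gives

$$\Big|\lambda-\sum_{l=1}^k\alpha_l\mu_l\Big|\le e_k\lambda,\tag{3}$$

so it is enough to estimate $\mu_1,\dots,\mu_k$.

We estimate cumulants by a formula of Good [8]. For $X^{(1)},\dots,X^{(s)}\in\mathbb R^s$ and a primitive $s$-th root of unity $\omega$, put

$$\Gamma_s=\frac1s\,\mathrm{Re}\prod_{i=1}^s\Big(\sum_{m=1}^s\omega^mX_i^{(m)}\Big).$$

If the $X^{(m)}$ are independent copies of $X$, then $E\Gamma_s$ is the joint cumulant $\mathrm{cum}(X_1,\dots,X_s)$. Indeed, the joint cumulant of any $r$ of the $s$ factors carries the multiplier $\sum_m\omega^{mr}$, which is $0$ for $1\le r<s$ and $s$ for $r=s$.

If the $X^{(m)}$ are merely distributed as $X$, we still have

$$\|\Gamma_s-E\Gamma_s\|_q\le C\prod_{i=1}^s\|X_i-EX_i\|_{sq}.\tag{4}$$

This is trivial for $s=1$. For $s\ge2$, centering the $X_i$ does not change $\Gamma_s$, and Hölder's inequality applies.

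**Within an item.** Let $S_j$ be the sum of $x^j$ over the defects of the item. Given the item, a count has cumulant generating function

$$\sum_x\ln\big(1+x(e^y-1)\big)=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}S_j\,(e^y-1)^j$$

for small $y$. Thus $S_j$ is a fixed linear combination of the first $j$ conditional cumulants. Replace the $l$-th of these by $\Gamma_l$, evaluated at the vectors $(R_t,\dots,R_t)$, $t\le l$. This gives a statistic $\phi_j(R_1,\dots,R_j)$ with $E(\phi_j\mid\text{item})=S_j$. For example,

$$\phi_1=R_1,\qquad \phi_2=R_1-\tfrac12(R_1-R_2)^2 .$$

**Across items.** Assume $T\ge k$ and fix $l\le k$. Let $j_1+\dots+j_s=l$ be a partition attaining $I_l(T)$. From the inspections of an item form $\lfloor T/k\rfloor$ disjoint batches of size $k$. In each batch, evaluate $\phi_{j_1},\dots,\phi_{j_s}$ on disjoint sets of inspections. Let $X_i$ be the average of the $i$-th of these statistics over the batches.

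Given the item, the $X_i$ are independent with means $S_{j_i}$. So every product of distinct $X_i$ has the same expectation as the corresponding product of the $S_{j_i}$. By the formula for the cumulants of Poisson sums,

$$\mathrm{cum}(X_1,\dots,X_s)=\mathrm{cum}(S_{j_1},\dots,S_{j_s})=\int x^{j_1+\dots+j_s}\,d\nu=\mu_l .$$

This removal of measurement noise by independent replicates is the idea of Grubbs [9], which also underlies [7].

Now form $\lfloor M/s\rfloor$ disjoint groups of $s$ items, and let $\hat\mu_l$ be the average of $\Gamma_s$ over the groups. Our estimator is

$$\hat\lambda=\sum_{l=1}^k\alpha_l\hat\mu_l .$$

### 3.2 Bias and variance

Each $\hat\mu_l$ is unbiased, so by (3) the bias of $\hat\lambda$ is at most $e_k\lambda$.

Since $\|R_t-\mu_1\|_q\le C\sqrt L$ for every $q$, (4) gives $\|\phi_j-\mu_j\|_q\le CL^{j/2}$. By Jensen's inequality, a bound of the same form holds for $\phi_j-S_j$. Applying the Marcinkiewicz–Zygmund inequality conditionally on the item, we get

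$$\|X_i-\mu_{j_i}\|_q\le\|S_{j_i}-\mu_{j_i}\|_q+\|X_i-S_{j_i}\|_q\le C\sqrt L+C\sqrt{L^{j_i}/T}\le C/\beta_{j_i}.$$

A second use of (4) yields

$$\mathrm{Var}(\hat\mu_l)\le\frac{CL^2}{MI_l(T)}\le\frac{CL^2}{MI_k(T)} .$$

The construction requires $M\ge s$. If this fails for some $l$, then $s\ge2$, so $I_l(T)\le1$ and $MI_k(T)\le k$. In that case we take $\hat\lambda=0$, whose risk is $1$. Since $\lambda\ge L$, we have proved:

**Theorem 1.** *For every $k\ge1$ there is a constant $C$ such that, for all $L\ge2$, $M\ge1$ and $T\ge k$,*

$$\mathcal R(M,T)\le e_k+\frac{C}{\sqrt{MI_k(T)}} .$$

## 4 Lower bounds

### 4.1 Two populations with different defect rates

Fix $k\ge1$ and $\eta>0$. Let $w_i=\prod_{l\ne i}x_l/(x_l-x_i)$ be the Lagrange weights for extrapolating from $x_0,\dots,x_k$ to $0$. Then $\sum w_i=1$, and $\sum w_ix_i^l=0$ for $1\le l\le k$. Since $w_i$ has sign $(-1)^i$,

$$1=Q(0)=\sum w_iQ(x_i)=e_k\sum|w_i| .$$

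Let $\tau=\pi_1-\pi_0$ be a positive multiple of the signed measure with masses $w_i$ at $x_i$, split into its positive and negative parts. Choose the multiple so that $\int x\,d\pi_0=\int x\,d\pi_1=1$. Then

$$\int x^l\,d\tau=0,\qquad1\le l\le k.\tag{5}$$

Let $\kappa$ be Lebesgue measure on $[a,b]$ plus a unit atom at $x_*=(a+b)/2$. For $0<c\le\frac12$ set

$$\nu_\theta=L\big((1-\theta)\pi_0+\theta\pi_1+c\kappa\big)\in\mathcal N_L,\qquad0\le\theta\le1,$$

and let $\lambda_\theta$ be its total mass. As $c\to0$, the ratio $(\lambda_1-\lambda_0)/(\lambda_1+\lambda_0)$ tends to $e_k$. We choose $c$, independently of $L$, so that it is at least $e_k-\eta$.

For any plan, let $\mathrm{TV}$ be the total variation distance between the laws of the data under $\nu_0$ and $\nu_1$. Every estimator satisfies

$$E_0|\hat\lambda-\lambda_0|+E_1|\hat\lambda-\lambda_1|\ge(\lambda_1-\lambda_0)(1-\mathrm{TV}).$$

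Let $Z$ be the score, that is, the derivative in $\theta$ of the log-likelihood of all the data. Then $\mathrm{TV}\le\int_0^1E_\theta|Z|\,d\theta$, and so

$$\text{risk}\ \ge\ e_k-\eta-\sup_\theta E_\theta|Z|.\tag{6}$$

### 4.2 The score of one item

Consider the vector $R=(R_1,\dots,R_T)$ of counts on one item. Put

$$u_t=z_t-1,\qquad B_x=\prod_{t=1}^T(1+xu_t),\qquad U_j=\sum_{t=1}^Tu_t^j .$$

The generating function of $R$ is $G_\nu=E(z^R)=\exp\int(B_x-1)\,d\nu$. Therefore

$$\partial_\theta G_{\nu_\theta}=L\,\Delta\,G_{\nu_\theta},\qquad\Delta=\int(B_x-1)\,d\tau.\tag{7}$$

Formally, $B_x=\exp\sum_j(-1)^{j-1}x^jU_j/j$. By (5), $\Delta$ should then involve only products $U_{j_1}\cdots U_{j_s}$ with $\sum j_i>k$. We will make this precise and show that each $U_j$ costs a factor $\beta_j$.

For a power series $F$ in $z$, let $|F|$ be the sum of the absolute values of its coefficients. Then $|FF'|\le|F||F'|$, and probability generating functions have norm $1$. Write $G_c$ for $G_{cL\kappa}$, where now $c>0$ is arbitrary, and note that $G_{c+c'}=G_cG_{c'}$.

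Fix $q\ge2$ and an integer $K\ge1$. In this subsection we assume that

$$\zeta:=TL^{-K/2}\le1 .$$

For a polynomial $F$ and a number $\beta\ge0$, both allowed to depend on $L$ and $T$, write $F\preceq\beta$ if for every $c>0$ there is a representation

$$FG_c=E(Wz^R)+\sigma,\qquad\|W\|_q\le C\beta,\quad|\sigma|\le C\zeta .$$

Here $(W,R)$ is a random pair in which $R$ has generating function $G_c$, and $C$ may depend on $c,q,K$. This relation obeys three rules.

- **(A)** It is preserved by linear combinations with boundedly many bounded coefficients. To see this, replace each $W$ by $E(W\mid R)$.
- **(B)** If $F\preceq\beta$ and $F'\preceq\beta'$ with $\beta,\beta'\le1$, then $FF'\preceq\beta\beta'$. Indeed, represent $FG_{c/2}$ and $F'G_{c/2}$ by independent pairs and use $(WW',R+R')$. The remaining terms have norm at most $C\zeta$.
- **(C)** $F\preceq0$ means that $|FG_c|\le C\zeta$ for every $c$. In particular, $F\preceq L^{-K/2}$ implies $F\preceq0$.

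**Step 1: the noise of the inspections.** We show that, for fixed $j$ and any $J\subseteq\{1,\dots,T\}$,

$$\sum_{t\in J}u_t^j\,G_c=E(Wz^R)+\sigma,\qquad\|W\|_q\le C\sqrt{\#J/L^j},\quad|\sigma|\le C\,\#J\,e^{-L/C}.\tag{8}$$

Let $N=\lfloor cL/(2j)\rfloor$, let $Y\sim\mathrm{Binomial}(N,x_*)$, and let $g(z)=E(z^Y)$. Comparing consecutive binomial probabilities gives

$$(z-1)g(z)=E\big(w(Y)z^Y\big)+x_*^Nz^{N+1},\qquad w(y)=\frac{y-(N+1)x_*}{(N+1-y)x_*}.$$

Setting $z=1$ shows that $\bar w=w+x_*^N$ has mean zero. The denominator of $w(Y)$ is always at least $x_*$, and it is of order $N+1$ outside an event of exponentially small probability. Hence $\|\bar w(Y)\|_q\le CL^{-1/2}$. Also,

$$\Big|(z-1)^jg(z)^j-\big(E(\bar w(Y)z^Y)\big)^j\Big|\le Cx_*^N.\tag{9}$$

Under the intensity $cL\kappa$, the number of defects at $x_*$ is Poisson with mean $cL$. The event $\Omega$ that it is at least $jN$ fails with probability at most $e^{-cL/8}$. On $\Omega$, set aside $j$ groups of $N$ such defects, and let $Y_{t,i}$ be the number detected in group $i$ by inspection $t$. These variables are independent copies of $Y$, independent of the contributions of all other defects. Thus

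$$E(1_\Omega z^R)=G'\prod_{t=1}^Tg(z_t)^j,\qquad|G'|\le1 .$$

Take $W=1_\Omega\sum_{t\in J}\prod_{i=1}^j\bar w(Y_{t,i})$. The bound on $\sigma$ in (8) follows from (9) and the bound on $P(\Omega^c)$. The bound on $W$ follows from the Marcinkiewicz–Zygmund inequality.

We draw two consequences from (8). First,

$$U_j\preceq\sqrt{T/L^j}.\tag{10}$$

Second, the identity $u=(1+xu)\sum_{j=1}^K(-x)^{j-1}u^j+(-x)^Ku^{K+1}$ gives

$$\partial_xB_x=A_xB_x+\Xi_x,\tag{11}$$

where

$$A_x=\sum_{j=1}^K(-x)^{j-1}U_j,\qquad\Xi_x=(-x)^K\sum_tu_t^{K+1}\prod_{t'\ne t}(1+xu_{t'}).$$

By (8) with $J=\{t\}$, we have $|u_t^{K+1}G_c|\le CL^{-(K+1)/2}$. Hence $\Xi_x\preceq0$, uniformly for $x\in[0,1]$.

**Step 2: the variation between items.** When $T$ is large, (10) is weak. We now show that, however large $T$ is within our range,

$$U_j\preceq L^{-1/2},\qquad1\le j\le K.\tag{12}$$

We integrate by parts in the detection probability, in the spirit of Bismut's calculus for jump processes [2]. For a fixed bounded function $f$, let

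$$D[f]=\int_a^bf(x)(B_x-1)\,dx .$$

Let $\sum'$ denote summation over the defects arising from the Lebesgue part of $cL\kappa$. Adding a defect at $x$ multiplies the generating function by $B_x$. So the Mecke formula (Last and Penrose [10], Theorem 4.1) gives

$$E\Big(z^R\,{\sum}'f(x)\Big)=cL\,G_c\int_a^bf(x)B_x\,dx .$$

It follows that $D[f]G_c=E(Wz^R)$ exactly, where $W=(cL)^{-1}\sum'f(x)-\int_a^bf$ satisfies $\|W\|_q\le CL^{-1/2}$. Using also $G_c=G_{c/K}^K$, we obtain

$$D[f]\preceq L^{-1/2},\qquad\big|D[f_1]\cdots D[f_K]\,G_c\big|\le CL^{-K/2}.\tag{13}$$

Choose polynomials $\psi_1,\dots,\psi_K$, vanishing at $a$ and $b$, such that $\int_a^b\psi_i(x)(-x)^{j-1}dx=1_{\{i=j\}}$ for $i,j\le K$. They exist because the Gram matrix of $1,x,\dots,x^{K-1}$ with weight $(x-a)(b-x)$ is invertible. Multiply (11) by $\psi_i$ and integrate over $[a,b]$, by parts on the left side:

$$-D[\psi_i']=U_i+\sum_{j=1}^KD\big[\psi_i\cdot(-x)^{j-1}\big]\,U_j+\int_a^b\psi_i\,\Xi_x\,dx .$$

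In vector form this reads $U=v-\xi-HU$. The entries of the vector $v$ and of the matrix $H$ have the form $D[f]$, and the entries of $\xi$ are $\preceq0$. Iterating,

$$U=\sum_{s=0}^{K-1}(-H)^s(v-\xi)+(-H)^KU .$$

By (13) and rules (A) and (B), the entries of the sum are $\preceq L^{-1/2}$. Since $|U_j|\le2^jT$, the second part of (13) shows that the entries of $(-H)^KU$ are $\preceq0$. This proves (12).

Together, (10) and (12) say that $U_j\preceq\beta_j$. By (B), for fixed $s$ and $j_1,\dots,j_s\le K$,

$$U_{j_1}\cdots U_{j_s}\preceq\beta_{j_1}\cdots\beta_{j_s}.\tag{14}$$

**Step 3: cancellation of the first $k$ moments.** Put

$$\Lambda_x=\int_0^xA_y\,dy=\sum_{j=1}^K\frac{(-1)^{j-1}x^j}{j}U_j .$$

Differentiate $B_y\sum_{s<K}(\Lambda_x-\Lambda_y)^s/s!$ with respect to $y$, use (11), and integrate from $0$ to $x$. Since $B_0=1$, the result is the exact identity

$$B_x=\sum_{s=0}^{K-1}\frac{\Lambda_x^s}{s!}+\int_0^x\bigg[B_yA_y\frac{(\Lambda_x-\Lambda_y)^{K-1}}{(K-1)!}+\Xi_y\sum_{s=0}^{K-1}\frac{(\Lambda_x-\Lambda_y)^s}{s!}\bigg]dy .$$

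The first term of the integrand is $B_y$, which has norm $1$, times a combination of products of $K$ of the $U_j$. It is $\preceq0$ by (14) and (C). The second term is $\preceq0$ by (14) and (B). Both bounds are uniform for $0\le y\le x\le1$.

Subtract $1$ and integrate against $\tau$. In $\Lambda_x^s$, the product $U_{j_1}\cdots U_{j_s}$ is multiplied by $x^{j_1+\dots+j_s}$, so by (5) it disappears unless $\sum j_i\ge k+1$. By (14), (1) and the monotonicity of $I_k$ in $k$,

$$\Delta\preceq L^{-1}\sqrt{I_{k+1}(T)}.\tag{15}$$

Finally, let $\ell_T(r)=\partial_\theta\ln P_\theta(R=r)$, which is well defined because every count vector has positive probability. By (7), $E_\theta(\ell_T(R)z^R)=L\Delta G_{\nu_\theta}$. Moreover, $G_{\nu_\theta}$ is $G_c$ times a probability generating function. Multiply the representation given by (15) by this function and by $L$, and condition $W$ on the total count vector. Comparing coefficients, we conclude that under $P_\theta$, uniformly in $\theta$,

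$$\ell_T(R)=h+h',\qquad\|h\|_q\le C\sqrt{I_{k+1}(T)},\qquad\|h'\|_1\le CTL^{1-K/2}.\tag{16}$$

### 4.3 Fixed plans

Suppose that $MI_{k+1}(T)\le1$. The partition with one part shows that $I_{k+1}(T)\ge\min(L,TL^{1-k})$. As $L\ge2$, it follows that

$$MTL^{1-k}\le MI_{k+1}(T)\le1 .$$

We may therefore apply (16) with $q=2$ and $K=2k$. The score $Z$ is a sum of $M$ independent copies of the centered variable $\ell_T(R)=(h-Eh)+(h'-Eh')$. Hence

$$E_\theta|Z|\le\sqrt M\,\|h\|_2+2M\|h'\|_1\le C\sqrt{MI_{k+1}(T)},$$

and we insert this in (6). If instead $MI_{k+1}(T)>1$, the resulting bound on the risk holds trivially with $C\ge1$.

When $T\le k$, the polynomial $B_x-1$ has degree at most $k$ in $x$ and no constant term. Then $\Delta=0$ by (5), so $Z=0$, and we may let $\eta\to0$. We have proved:

**Theorem 2.** *For every $k\ge1$ and $\eta>0$ there is a constant $C$ such that, for all $L\ge2$ and $M,T\ge1$,*

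$$\mathcal R(M,T)\ge e_k-\eta-C\sqrt{MI_{k+1}(T)} .$$

*If $T\le k$, then $\mathcal R(M,T)\ge e_k$ for every $M$.*

### 4.4 Sequential plans

A sequential plan can search for unusually informative items and concentrate on them. The freedom to take $q$ large in (16) limits what this can achieve.

For a finite martingale starting at $0$, with final value $X$, let $V$ be the square root of the sum of the squared increments. We use the inequalities $\|V\|_q\le C_q\|X\|_q$ for $1<q<\infty$ (Burkholder [3]) and $E|X|\le C\,EV$ (Davis [5]).

Let $d=d_{k+1}$ and $\delta>0$, and consider a plan with $n\le L^{d-\delta}$ inspections. By conditioning on its randomization, we may assume the plan is deterministic. We may also assume that it draws on items $1,\dots,n$, each with $n$ potential counts generated in advance. Take $q=\max(2,8d/\delta)$ and $K=9d+4$, so that (16) applies to all $T\le n$.

Let $\ell_{m,T}$ be the score of the first $T$ counts of item $m$. It is a martingale in $T$, with $\ell_{m,0}=0$. Denote its square function up to time $T$ by $V_{m,T}$. Taking conditional expectations of $h$ and $h'$ in (16), and using (2), we get $V_{m,T}\le V'_{m,T}+V''_{m,T}$, where

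$$\|V'_{m,T}\|_q\le C\sqrt{TL^{-d}},\qquad EV''_{m,T}\le2T\|h'\|_1\le Cn^2L^{1-K/2}.$$

Suppose that the plan ends with $T_m$ inspections of item $m$, where $\sum T_m=n$. The likelihood is the product of the likelihoods of the observed count vectors, so $Z=\sum_m\ell_{m,T_m}$. As the plan proceeds, the score evolves as a martingale, and the sum of its squared increments is

$$\sum_mV_{m,T_m}^2\le n\max_{1\le m,T\le n}\frac{V_{m,T}^2}{T}.$$

We bound the maximum of the $n^2$ variables $V'_{m,T}/\sqrt T$ through their $q$-th moments, and the maximum of the $V''_{m,T}$ by their sum. This gives

$$E_\theta|Z|\le Cn^{1/2+2/q}L^{-d/2}+Cn^{9/2}L^{1-K/2}\le CL^{-\delta/4}+CL^{-1}.$$

Since $\eta$ in (6) is arbitrary, we obtain:

**Theorem 3.** *Fix $k\ge1$ and $\delta>0$. As $L\to\infty$, every estimator based on a sequential plan with at most $L^{d_{k+1}-\delta}$ inspections has risk at least $e_k-o(1)$, uniformly over plans and estimators.*

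## 5 Comparison with Capture-Recapture

Fix $k\ge2$ and a precision $\varepsilon$ with $e_k<\varepsilon<e_{k-1}$.

**With matching.** Inspect one item $k$ times. The number of defects found in every one of the first $l$ inspections is Poisson with mean $\mu_l$. Substituting these numbers in (3) gives risk at most $e_k+CL^{-1/2}$.

Conversely, suppose an item is inspected $T\le k-1$ times. The numbers of defects with the various nonempty detection histories are independent Poisson variables, with means of the form $\int x^i(1-x)^{T-i}d\nu$, $i\ge1$. Their law depends only on $\mu_1,\dots,\mu_{k-1}$. The construction of Section 4.1, with $k-1$ in place of $k$, then shows that any plan with fewer than $k$ inspections has risk at least $e_{k-1}$.

**With counts only.** Apply Theorem 1 with $k$ and Theorem 2 with $k-1$. They give constants $C_1,C_2>0$ such that risk $\varepsilon$ is unattainable if $T<k$ or $MI_k(T)\le C_1$, and attainable if $T\ge k$ and $MI_k(T)\ge C_2$. It remains to evaluate (1) for each type of plan.

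- If $T$ is fixed, then $\beta_j^2\asymp L^{-j}$, so $I_k(T)\asymp L^{2-k}$.
- If $M$ is fixed, partitions with three or more parts contribute at most $1/L$, which is too little for large $L$. The others contribute at most $TL^{1-\lceil k/2\rceil}$. On the other hand, $T=k\lceil L^{\lceil k/2\rceil-1}\rceil$ gives $I_k(T)\ge1$.
- If both are free, (2) shows that $MT\ge C_1L^{d_k}$ is necessary. To attain this order, put $j=\lfloor(d_k+3)/2\rfloor$ and $s=\lceil(d_k+3)/2\rceil$. Then $js\ge k$ and $s\ge2$. Take
$$T=k\lceil L^{j-1}\rceil,\qquad M=\lceil C_2L^{s-2}\rceil.\tag{17}$$
This gives $I_k(T)\ge I_{js}(T)\ge L^{2-s}$, so $MI_k(T)\ge C_2$, while $MT\asymp L^{d_k}$.

Adding Theorem 3, applied with $k-1$, we arrive at our main result.

**Theorem 4.** *Fix $0<a<b\le1$, $k\ge2$ and $e_k<\varepsilon<e_{k-1}$. For large $L$, the least total number of inspections with which risk at most $\varepsilon$ can be attained is:*

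1. *exactly $k$, if defects are matched between inspections;*
2. *of order $L^{k-2}$, for counts with a fixed number $T\ge k$ of inspections per item (if $T<k$, no number of items suffices);*
3. *of order $L^{\lceil k/2\rceil-1}$, for counts on a fixed, sufficiently large number $M$ of items, inspected equally often;*
4. *of order $L^{\lceil2\sqrt k\rceil-3}$, for counts with the best choice of $M$ and $T$;*
5. *$L^{\lceil2\sqrt k\rceil-3+o(1)}$, for counts with the best sequential plan.*

In particular, with a budget of $L^\gamma$ counts, where $\gamma>0$ is not an integer, the optimal risk converges to $e_k>0$ with $k=\lfloor(\lfloor\gamma\rfloor+3)^2/4\rfloor$. As $\gamma$ grows, the number of usable moments runs through $2,4,6,9,12,16,\dots$

Table 1 illustrates the theorem for detection probabilities between $0.1$ and $0.9$, where $e_k=2/(2^k+2^{-k})$.

| $\varepsilon$ | Capture-Recapture | Counts, fixed $T$ | Counts, fixed $M$ | Counts, best $M,T$ | $(M,T)$ in (17) |
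|---|---|---|---|---|---|
| 50% | 2 | $1$ | $1$ | $1$ | $(1,1)$ |
| 20% | 4 | $\lambda^2$ | $\lambda$ | $\lambda$ | $(1,\lambda)$ |
| 5% | 6 | $\lambda^4$ | $\lambda^2$ | $\lambda^2$ | $(\lambda,\lambda)$ |
| 0.5% | 9 | $\lambda^7$ | $\lambda^4$ | $\lambda^3$ | $(\lambda,\lambda^2)$ |
| 0.1% | 11 | $\lambda^9$ | $\lambda^5$ | $\lambda^4$ | $(\lambda^2,\lambda^2)$ |

*Table 1. Inspections needed as $\lambda\to\infty$, for $[a,b]=[0.1,0.9]$. The Capture-Recapture column is exact. The other columns give orders of magnitude.*

**Sequential plans can gain a logarithm.** The $o(1)$ in part 5 cannot be replaced by a constant factor. To see this, let $k=3$, for which part 4 requires order $L$ inspections.

Inspect $\lceil\sqrt L\rceil$ items once, and retain those with the largest and smallest counts, $r^+$ and $r^-$. By Stirling's formula for Poisson probabilities, with probability tending to $1$ uniformly in $\nu$ we have

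$$r^+\le3L,\qquad r^+-r^-\ge C^{-1}\sqrt{L\ln L}.$$

Given its first count $r$, an item consists of $r$ independent defects with law $x\,d\nu/\mu_1$ and an independent Poisson process with intensity $(1-x)\,d\nu$. Thus

$$E(S_2\mid r)=r\mu_3/\mu_1+\mu_2-\mu_3,\qquad\mathrm{Var}(S_2\mid r)\le r+\lambda .$$

Inspect each retained item $T=2\lceil C_0L/\ln L\rceil$ more times, and average $\phi_2$ over disjoint pairs. On the event above, the difference of the two averages divided by $r^+-r^-$ is conditionally unbiased for $\mu_3/\mu_1$. Its conditional variance is at most

$$\frac{C(L+L^2/T)}{L\ln L}\le\frac C{C_0}+o(1).$$

Truncate this estimate to $[0,1]$. Estimate $\mu_1$ and $\mu_2$ as in Section 3, from $\lceil\sqrt L\rceil$ further items inspected twice. Then (3) gives risk at most $e_3+C/\sqrt{C_0}+o(1)$. For large $C_0$ this is below $\varepsilon$, and only $O(L/\ln L)$ inspections have been used.

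Two limits on the scope of these results should be noted.

1. They concern the worst case over all distributions of detection probabilities on $[a,b]$, with $\varepsilon$ fixed and $\lambda$ large. Mild heterogeneity need not be costly. For $[a,b]=[0.4,0.7]$ we have $e_2\approx0.039$, so two inspectors and a bounded number of items still give a precision of 4%. A precision of 3% already requires $\lambda^{1+o(1)}$ counts, against three matched inspections.
2. Our estimators assume that all inspections are equally skilled. The lower bounds for counts also hold when inspection $t$ detects a defect with probability $\gamma_tx$, for some $\gamma_t\le1$, because such a count can be simulated by thinning one of ours.
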